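# Confidence Intervals in Sparse Fourier Phase Retrieval: Efficiency and the Price of Overstating the Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct confidence intervals for a sparse real signal of prime length $p$ from $n$ Fourier intensities. All frequencies are observed, the noise is Gaussian with known level $\sigma$, and there is no mask or initial guess. The intervals are computed in polynomial time. Up to shift, reflection and sign, they are valid for every signal whose capped-$\ell_1$ sparsity is at most a declared level $s'$.

We determine their optimal length for signals that have $s$ entries of order $s^{-1/2}$ on a typical support and are at the noise level elsewhere. We assume $p^\delta\le s\le p^{1/2-\delta}$ and $n\gg\sigma^2s^2\log^2p$. If $s'-s=o(s/\sqrt{\log p})$, a bias-corrected estimator is asymptotically normal and attains the Cramér–Rao bound. If $s'=Ks$ for a fixed non-integer $K>1$, the optimal length of simultaneous intervals has order
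$$s^{-1/2}\Big(\frac{\sigma^2s\log p}{n}\Big)^{1/(2\nu)},$$
where $\nu$ measures how flat a polynomial with $\lfloor K\rfloor$ terms can be on the unit circle. We have $\nu=1$ for $K<3$, $\nu=2$ for $3<K<4$, $\nu=3$ for $4<K<5$, and $\nu\to\infty$ with $K$. For $p^{1/2+\delta}\le s\le p/4$, the length $\sigma\sqrt{\log p/n}$ is unattainable for every $K>1$.

## 1 Introduction

In crystallography one observes the squared modulus of the Fourier transform of a sparse periodic signal. We consider the model
$$y_j=\Big|\sum_{k\in\mathbb Z_p}\beta_k\exp(-2\pi ik\omega_j/p)\Big|^2+\varepsilon_j,\qquad j=1,\dots,n.\tag{1.1}$$
Here $p$ is prime, $\beta\in\mathbb R^p$, each frequency in $\mathbb Z_p$ occurs $n/p$ times, and the $\varepsilon_j$ are independent $N(0,\sigma^2)$ with $\sigma$ known. There are only $(p+1)/2$ distinct intensities, so the problem is underdetermined however large $n$ is.

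Earlier work on this model concerns uniqueness and point estimation. Rosenblatt and Seymour [15] describe its convolution ambiguities, and Bendory and Edidin [2] formulate its uniqueness conjectures. In the oversampled model, Jaganathan, Oymak and Hassibi [12] recover random signals of sparsity $p^{1/2-\delta}$ without noise and $p^{1/4-\delta}$ with noise; see [11] for periodic distances. Ghosh and Rigollet [8] prove local curvature bounds for collision-free and for symmetric signals. R. Zhang and H. Zhang [19] study how sparsity governs stability in the periodic problem. We make no priority claim for uniqueness or stability among signals of equal sparsity.

For Gaussian sensing vectors, Yao [17] obtains confidence intervals by correcting the bias of thresholded Wirtinger flow [5], in the manner of the debiased Lasso [16, 18]. That paper closes by asking whether the method extends to Fourier designs, and points out that an initial estimator is missing. Confidence intervals also appear among the open problems in the survey [1]. To our knowledge, no valid intervals were known for (1.1) with unknown support.

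We answer Yao's question for (1.1). Besides the initial estimator there is a second obstacle: the Fisher information has a kernel of dimension about $p/2$. It contains every vector $f*\beta$ with $f$ odd, and some of these are only twice as dense as $\beta$. As a result, the length of a valid interval depends sharply on how much sparsity is declared.

Put $\tau=\sigma/\sqrt n$ and $\lambda=\tau\sqrt{\log p}$. Consider signals with $s$ entries of order $s^{-1/2}$ on a typical support, and entries of size $O(\lambda)$ elsewhere. Assume $p^\delta\le s\le p^{1/2-\delta}$ and $s\tau\log p\to0$. We obtain the following optimal orders of length.

| Declared capped-$\ell_1$ sparsity | Target | Length |
|---|---|---|
| $s+m$, with $1\le m\le(K-1)s$ and $K<3$ | one coordinate | $\tau+\lambda m/s$ |
| $Ks$, $1<K<3$ | all coordinates | $\lambda$ |
| $Ks$, $3<K<4$ | all coordinates | $s^{-1/2}(s\lambda^2)^{1/4}$ |
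| $Ks$, $4<K<5$ | all coordinates | $s^{-1/2}(s\lambda^2)^{1/6}$ |

Theorem 3.1 gives the order for every non-integer $K>1$. It also shows that the slow rates disappear if the signal is known to be nonnegative. In sparse linear regression, overstating the sparsity by a constant factor costs at most a constant factor [4]. The behavior here is closer to that of overfitted mixtures [9].

Section 2 describes the procedure, Section 3 states the theorems, and Section 4 discusses their limits. The proofs are in Section 5, with auxiliary lemmas in the Appendix.

## 2 Methodology

Indices are taken modulo $p$. Write $e_t$ for the $t$-th unit vector, $\check b_k=b_{-k}$, and $*$ for cyclic convolution. Put
$$a_b=b*\check b,\qquad L_bh=b*\check h+\check b*h,\qquad\text{so that}\quad a_{b+h}=a_b+L_bh+a_h.$$
The *trivial symmetries* are the maps $b\mapsto\pm e_t*b$ and $b\mapsto\pm e_t*\check b$. They preserve the autocorrelation $a_b$.

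A sufficient statistic for (1.1) is
$$Y(t)=\frac1n\sum_jy_j\cos(2\pi t\omega_j/p)=a_\beta(t)+\xi(t),$$
where $\xi$ is a centered even Gaussian vector with
$$\operatorname{Var}\langle u,\xi\rangle=\tfrac12\tau^2\big(\|u\|_2^2+\langle u,\check u\rangle\big).\tag{2.1}$$

### 2.1 Signal classes

Coverage is required over the capped-$\ell_1$ class of [18],
$$\Theta(s')=\Big\{\beta:\sum_k\min(1,|\beta_k|/\lambda)\le s'\Big\}.$$
It contains every vector with at most $s'$ nonzero entries. Some of its members are not identifiable, so intervals can be short only on a subclass.

Fix $\delta\in(0,1/4)$ and $A\ge1$. A *copy* of $S\subset\mathbb Z_p$ is a set $t+S$ or $t-S$. A set $S$ of size $s$ is *regular* if the following hold, with $j,k,l$ ranging over $S$.

- **(R1)** Each $t\ne0$ has at most $M$ representations $k-l$, and each $t$ has at most $M$ representations $k+l$.
- **(R2)** Each $t$ has at most $s^{1-\delta}$ representations of the forms $k+l+j$ and $k+l-j$, where $j\notin\{k,l\}$ in the second form.
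- **(R3)** For distinct $u_1,\dots,u_M\in\mathbb Z_p$, each of the sets $\bigcap_i(u_i+S-S)$ and $\bigcap_i(u_i+S+S)$ is covered by $M$ copies of $S$.

Here $M=M(\delta)$ is the constant of Lemma A.1. That lemma shows that all but a vanishing fraction of supports are regular when $p^\delta\le s\le p^{1/2-\delta}$.

Let $\Theta_0$ consist of the $\beta$ for which some regular $S$ satisfies
$$A^{-1}\le\sqrt s\,|\beta_k|\le A\quad(k\in S),\qquad|\beta_k|\le A\lambda\quad(k\notin S).$$
The signs, the values within these bounds, and the locations of the small entries are arbitrary. A vector $v$ is *admissible* if its support is regular and $(2A)^{-1}\le\sqrt s|v_k|\le2A$ there.

### 2.2 The initial estimator

The procedure takes $s,K,A,\delta,\sigma$ as inputs. Draw an independent copy $\xi'$ of $\xi$, and set $Y_1=Y+\xi'$ and $Y_2=Y-\xi'$. Their noises $\xi_1,\xi_2$ are independent.

Let $D=\{t:|Y_1(t)|>1/(2A^2s)\}$. For every tuple of distinct points $u_0,\dots,u_M$, form
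$$V=\bigcap_{i=0}^M(u_i+D),\qquad\hat S=\{j:|(j+D)\cap V|\ge s/2\}.$$
Intersecting shifted difference sets is the device of [11, 12].

For $k\in\hat S$, let $N_k$ be the set of $l\in\hat S\setminus\{k,u_0\}$ such that $k-l$ and $u_0-l$ each have a unique representation in $\hat S-\hat S$. With $\varsigma_l=\operatorname{sign}Y_1(u_0-l)$, put
$$z_k=\frac{\sum_{l\in N_k}\varsigma_lY_1(k-l)}{\sum_{l\in N_k}\varsigma_lY_1(u_0-l)},\qquad v=\sqrt{Y_1(0)}\,\frac z{\|z\|_2},\tag{2.2}$$
where $z_k=0$ off $\hat S$. Keep $v$ as a *candidate* if it is well defined and admissible. There are at most $p^{M+1}$ candidates.

### 2.3 Certification on the second half of the data

A candidate $v$ is *accepted* if there is a vector $\gamma$ that vanishes on the support of $v$, has $\|\gamma\|_\infty\le A\lambda$ and $\|\gamma\|_1\le AKs\lambda$, and satisfies
$$\|R\|_\infty\le C_0\lambda,\qquad\|v*R\|_\infty\le C_0\lambda,\qquad R=Y_2-a_v-L_v\gamma.\tag{2.3}$$
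Here $C_0$ is a large constant. This is a linear program with a constraint of Dantzig type [6].

Let $\tilde\beta$ be the first accepted candidate. If there is none, the procedure *abstains* and reports $\mathbb R$ for every coordinate. Regularity can be checked by enumeration, so the running time is polynomial, with an exponent depending on $\delta$.

### 2.4 Bias correction

Define
$$\hat\beta=\tilde\beta+\frac{\tilde\beta*(Y-a_{\tilde\beta})}{\|\tilde\beta\|_2^2}.\tag{2.4}$$
This is the correction of [17], with a scalar in place of the inverse Fisher information, which does not exist here. It is also an intensity version of the crystallographic difference synthesis [14].

## 3 Theoretical Result

Let $p\to\infty$ through primes, with $\delta$, $A$, $K>1$ and $\alpha\in(0,1/3)$ fixed. The constants $c,C>0$ depend only on these four numbers. The assumptions are
$$p^\delta\le s\le p^{1/2-\delta},\tag{3.1}$$
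$$s\tau\log p\to0.\tag{3.2}$$
For bounded $\sigma$, (3.2) follows from (3.1), because $n\ge p$.

The exponents come from an extremal problem. For real sequences $f$ on $\mathbb Z$ with at most $q$ nonzero entries, put
$$\phi_q(\eta)=\sup\Big\{\min_{t,\pm}\|f\mp e_t\|_1:\ \|a_f-e_0\|_1\le\eta\Big\}.$$
Thus $\phi_q$ measures how far from a monomial a $q$-term polynomial can be when its modulus on the unit circle is nearly one.

**Proposition 3.1.** *There is a rational number $\nu_q$ such that $\phi_q(\eta)\asymp\eta^{1/\nu_q}$ for $0<\eta\le1/2$. With $F_1=F_2=1,F_3=2,\dots$ the Fibonacci numbers,*
$$\max(1,q-1)\le\nu_q\le F_q.$$
*In particular $\nu_1=\nu_2=1$, $\nu_3=2$ and $\nu_4=3$. Moreover $\nu_6\ge6$.*

A *band* is a random product of $p$ intervals, and its *width* is the largest of their lengths. It *covers* $\beta$ if it contains the image of $\beta$ under some trivial symmetry. It is *honest* over a class if it covers each member with probability at least $1-\alpha$. Put
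$$\nu=\nu_{\lfloor K\rfloor},\qquad w_n=s^{-1/2}(s\lambda^2)^{1/(2\nu)}.$$

**Theorem 3.1.** *Assume (3.1) and (3.2).*

*(i) The band $\tilde\beta_k\pm Cw_n$, taken to be $\mathbb R^p$ on abstention, covers with probability $1-o(1)$ uniformly over $\Theta(Ks)$. The probability of abstaining is $o(1)$ uniformly over $\Theta_0\cap\Theta(Ks)$.*

*(ii) Let $\beta\in\Theta_0$ have exactly $s$ nonzero entries, and let $p$ be large. If $K<3$ or $K$ is not an integer, every band honest over $\Theta(Ks)$ has width at least $cw_n$ with $P_\beta$-probability at least $1-3\alpha$. If $K\ge3$ and honesty is required only over vectors with at most $Ks$ nonzero entries, the same holds with $cs^{-1/2}\tau^{1/\nu}$ in place of $cw_n$.*

*(iii) If the signal classes and the candidates are restricted to nonnegative vectors, then (i) and the first bound in (ii) hold with $w_n=\lambda$ for every $K>1$.*

**Remark 3.1.** By the second bound in (ii), the exponent of $n$ is the same under exact sparsity. The capped-$\ell_1$ class lets us match the powers of $s$ and $\log p$ as well.

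For single coordinates the frame must be fixed, just as the sign is fixed in [17]. Let $\hat\beta^*$ be the image of $\hat\beta$ under the trivial symmetry that brings $\tilde\beta$ closest to $\beta$ in the supremum norm.

**Theorem 3.2.** *Assume (3.1), (3.2), $K<3$ and $1\le m\le(K-1)s$.*

*(i) Uniformly over nonzero $\beta\in\Theta(s+m)$, with probability $1-o(1)$, either the procedure abstains or*
$$\|\hat\beta^*-\beta-W\|_\infty\le C\lambda m/s+o(\tau),$$
*where the centered Gaussian vector $W=\beta*\xi/\|\beta\|_2^2$ satisfies, uniformly in $k$,*
$$\operatorname{Var}W_k=(1+o(1))\frac{\sigma^2}{2n\|\tilde\beta\|_2^2}.$$

*(ii) Let $\beta\in\Theta_0$ have exactly $s$ nonzero entries, and let $p$ be large. For every $k$ there is $b\in\Theta(s+m)$ with*
$$\|b-\beta\|_\infty\le C\lambda,\qquad|b_k-\beta_k|\ge c(\tau+\lambda m/s),\qquad\operatorname{TV}(P_b,P_\beta)\le\alpha.$$

**Remark 3.2.** Part (i) gives intervals of length $O(\tau+\lambda m/s)$. By (ii), this order is optimal even if the frame is revealed. If $m=o(s/\sqrt{\log p})$, each of the intervals
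$$\hat\beta_k\pm\Phi^{-1}(1-\alpha/2)\,\frac{\sigma}{\sqrt{2n}\,\|\tilde\beta\|_2}$$
has, after alignment, coverage at least $1-\alpha-o(1)$. When all other coordinates are known, the Fisher information for $\beta_k$ is $\|L_\beta e_k\|_2^2/\tau^2$. On $\Theta_0\cap\Theta(Ks)$ this equals $(2+o(1))\|\beta\|_2^2/\tau^2$. So $\hat\beta$ attains the Cramér–Rao bound.

The exponent $1/2$ in (3.1) cannot be increased.

**Theorem 3.3.** *Assume (3.2) and $p^{1/2+\delta}\le s\le p/4$. Let $\beta$ be any vector with exactly $s$ nonzero entries, each of modulus at least $1/(A\sqrt s)$. For large $p$, every band honest over $\Theta(Ks)$ has width at least $c\lambda s/\sqrt p$ with $P_\beta$-probability at least $1-3\alpha$.*

The upper bounds rest on a deterministic theorem. It says that every sparse near-solution is close to a short, nearly flat filter applied to the signal.

**Theorem 3.4.** *There is $\eta_0>0$ such that the following holds for large $s$. Let $v$ be admissible, and let $b$ have at most $Ks$ nonzero entries. Suppose that*
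$$\eta:=\|a_b-a_v\|_1/s\le\eta_0,\qquad\|b\|_2^2\le\|v\|_2^2+\eta_0.$$
*Then, after a trivial symmetry, $b=f*v+r$, where $f$ has at most $\lfloor K\rfloor$ nonzero entries and*
$$\|r\|_1\le C\sqrt s\,\eta,\qquad\|a_f-e_0\|_1\le C\eta,\qquad\|f-e_0\|_1\le C\eta^{1/\nu}.$$
*If $b$ and $v$ are nonnegative, the last bound improves to $C\eta$.*

## 4 Discussion

Bias correction extends to the Fourier design (1.1), and it is efficient when few small coordinates have to be allowed for. It tolerates small coordinates only up to a point. Once they may be twice as numerous as the large ones, they can form two faint echoes of the signal whose first-order effects cancel, and no method has the parametric rate.

Our short intervals require a gap between the large entries and the noise level, although coverage does not. We have not treated subsampled frequencies or Poisson noise. The running time is polynomial but large, the tuning constants are not optimized, and we report no simulations.

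The growth of $\nu_q$ remains open. Proposition 3.1 places it between linear and exponential, and the bound $\nu_6\ge6$ shows that the formula $q-1$ does not persist.

## 5 Proofs

We use $\|u*h\|_1\le\|u\|_1\|h\|_1$ without comment. For a regular set $S$, conditions (R1) and (R2) give three facts.

- **(a)** Distinct copies share at most $M$ points.
- **(b)** For $k\in S$, the difference $k-l$ has a unique representation for all but $s^{1-\delta}+1$ of the $l\in S$.
- **(c)** If $j$ lies outside a copy, at most $s^{1-\delta}$ points of that copy belong to $j+S-S$.

Given a family of copies, call a point *private* if it lies in exactly one of them. By (a), in a family of bounded size all but $O(1)$ points of each copy are private.

Let $v$ be admissible. Then $\|v\|_2\asymp1$ and $\|v\|_1\asymp\sqrt s$, and (R1) gives
$$\max_{t\ne0}|a_v(t)|+\|v*v\|_\infty\le C/s,\qquad\|a_v\|_2+\|v*v\|_2\le C.\tag{5.1}$$
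We have $v*L_vh=a_v*h+v*v*\check h$, $\|v*h\|_2^2=\langle a_v,a_h\rangle$ and $\|v*a_h\|_\infty\le\|v*h\|_2\|h\|_2$. Hence
$$\big\|v*L_vh-\|v\|_2^2h\big\|_\infty\le C\frac{\|h\|_1}s,\qquad\|v*h\|_2^2+\|v*a_h\|_\infty\le C\Big(\|h\|_2^2+\frac{\|h\|_1^2}s\Big).\tag{5.2}$$
Expanding the autocorrelation gives, with $d=a_f-e_0$,
$$a_{f*v+r}-a_v=L_v\big(\tfrac12d*v+\check f*r\big)+a_r.\tag{5.3}$$
Also $L_v(f*v)=0$ when $f$ is odd. Finally, if $d,d'$ have a bounded number of nonzero entries and $s$ is large, the private points show that
$$\|d*v+d'*\check v\|_1\asymp\sqrt s\,(\|d\|_1+\|d'\|_1),\tag{5.4}$$
with constants depending only on $A$.

### Proof of Theorem 3.1

**(i)** The candidates are independent of $\xi_2$. By a union bound, with probability $1-o(1)$,
$$\|\xi\|_\infty+\|\xi_1\|_\infty+\|\xi_2\|_\infty+\max_{v\text{ candidate}}\|v*\xi_2\|_\infty\le C\lambda.\tag{5.5}$$
We work on this event. By (3.2), $s\lambda\to0$ and $s\lambda^2=o(\tau)$.

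*Step 1: every accepted candidate is close to the signal.* Let $\beta\in\Theta(Ks)$, and let $v$ be accepted with the vector $\gamma$. Put $Q=a_\beta-a_v-L_v\gamma$. By (2.3) and (5.5),
$$\|Q\|_\infty+\|v*Q\|_\infty\le C\lambda.\tag{5.6}$$
Since $L_v\gamma(0)=0$, this gives $\|\beta\|_2^2=\|v\|_2^2+O(\lambda)$.

Let $b$ retain the entries of $\beta$ that exceed $\lambda$ in modulus. It has at most $Ks$ nonzero entries, and $\|\beta-b\|_1\le Ks\lambda$. The vector $a_b-a_v$ has $O(s^2)$ nonzero entries and differs from $Q$ by $O(s^{3/2}\lambda)$ in $\ell_1$. Therefore
$$\|a_b-a_v\|_1/s\le C\min(s\lambda,\zeta),\qquad\zeta:=\|Q\|_2+\sqrt s\lambda.$$
So Theorem 3.4 applies. Absorb $\beta-b$ into the remainder. After a trivial symmetry we have $\beta=f*v+r$ with
$$\|r\|_1\le C\sqrt s\zeta,\qquad\|d\|_1\le C\zeta,\qquad\|f-e_0\|_1\le C\zeta^{1/\nu},$$
where $d=a_f-e_0$.

By (5.3), $Q=L_vh+a_r$, where $h=\frac12d*v+\check f*r-\gamma$ and $\|h\|_1\le C\sqrt s\zeta$. As $Q$ is even, (5.6) yields
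$$\|Q\|_2^2=2\langle v*Q,h\rangle+\langle Q,a_r\rangle\le C\sqrt s\lambda\zeta+Cs\lambda\zeta^2.$$
Since $s\lambda\to0$, it follows that $\zeta\le C\sqrt s\lambda$. In particular $\|h\|_1+\|r\|_1\le Cs\lambda=o(1)$.

Now convolve $Q=L_vh+a_r$ with $v$. By (5.2), (5.6) and $\|r\|_2^2\le\|r\|_1\|r\|_\infty$,
$$\|h\|_\infty\le C\lambda+o(1)\|r\|_\infty.$$
The definition of $h$ gives $\|h\|_\infty\ge(1-o(1))\|r\|_\infty-C\lambda$. Thus $\|r\|_\infty\le C\lambda$, and
$$\|\beta-v\|_\infty\le\|f-e_0\|_1\|v\|_\infty+C\lambda\le Cw_n.\tag{5.7}$$
This proves coverage.

*Step 2: some tuple recovers the support.* Let $\beta\in\Theta_0\cap\Theta(Ks)$. Write $\beta=\beta^0+\gamma$, with $\beta^0$ supported on $S$ and $\gamma$ off $S$. Then $\gamma$ satisfies the two norm bounds of Section 2.3.

We have $Y_1=a_{\beta^0}+\Gamma+\xi_1$ with $\Gamma=L_{\beta^0}\gamma+a_\gamma$. By (5.2), $\|L_{\beta^0}\gamma\|_2^2\le Cs\lambda^2$. Also $\|a_\gamma\|_\infty\le Cs\lambda^2=o(1/s)$. So $|\Gamma|$ exceeds $1/(4A^2s)$ at no more than $Cs^3\lambda^2=o(s)$ lags. Apart from these lags, $D$ is contained in $S-S$ and contains every uniquely represented difference.

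Fix distinct $u_1,\dots,u_M\in S$, and cover $\bigcap_i(u_i+S-S)$ by $M$ copies using (R3). By (a), we can fix a further point $u_0\in S$ lying in none of these copies other than $S$ itself. For this tuple, (b) and (c) show that $V$ differs from $S$ in $o(s)$ points. A second use of (b) and (c) gives $\hat S=S$.

*Step 3: the candidate from this tuple is accepted.* Applying (5.2) to the entrywise moduli of $\beta^0$ and $\gamma$ gives
$$\max_k\sum_{l\in S}|\Gamma(k-l)|\le C\sqrt s\lambda.$$
Hence $\varsigma_l=\operatorname{sign}(\beta_{u_0}\beta_l)$ for all but $Cs^{3/2}\lambda=o(\sqrt s)$ of the $l\in N_k$. With these deterministic signs, all the Gaussian sums in (2.2) are $O(\sqrt s\lambda)$ with probability $1-o(1)$. The exceptional signs change them by $o(\sqrt s\lambda)$.

Put $H_k=\sum_{l\in N_k}\varsigma_l\beta_l$, so that $|H_k|\asymp\sqrt s$. The numerator and denominator in (2.2) equal $\beta_kH_k$ and $\beta_{u_0}H_k$, up to $O(\sqrt s\lambda)$. Thus $z_k=\beta_k/\beta_{u_0}+O(\sqrt s\lambda)$. Also $Y_1(0)=\|\beta^0\|_2^2+O(\lambda)$. Changing the sign of $\beta$ if necessary, we get $\|v-\beta^0\|_\infty\le C\lambda$. So $v$ is admissible.

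Let $\Delta=\beta-v$, and let $\Delta_S$ be its restriction to $S$. Then
$$Q=a_\beta-a_v-L_v\gamma=L_v\Delta_S+a_\Delta.$$
We have $Q(0)=-\xi_1(0)$, and (R1) gives $|Q(t)|\le C\lambda$ for $t\ne0$. By (5.2), $\|v*Q\|_\infty\le C\lambda$. None of these constants depends on $C_0$. So (2.3) holds when $C_0$ is large.

**(ii)** By Parseval's identity and Pinsker's inequality,
$$\operatorname{TV}(P_b,P_\beta)\le\|a_b-a_\beta\|_2/(2\tau).\tag{5.8}$$
Suppose that a member $b$ of the class, or a mixture of members, is within total variation $\alpha$ of $P_\beta$. Then an honest band covers both $\beta$ and some such $b$ with $P_\beta$-probability at least $1-3\alpha$. Every trivial symmetry other than the identity moves $\beta$ by at least $1/(A\sqrt s)$ in the supremum norm. So on this event the width is at least $\|b-\beta\|_\infty$, provided that distance is $o(s^{-1/2})$.

*The case $K<3$.* Take $b^j=\beta+\mu e_j$, with $\mu=c\lambda$ and $j$ uniform outside $S$. By (5.2) and (3.2),
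$$\tau^{-2}\langle a_{b^j}-a_\beta,a_{b^{j'}}-a_\beta\rangle=2c^2\|\beta\|_2^2\log p\cdot1\{j=j'\}+o(1).$$
One plus the $\chi^2$ divergence of the mixture from $P_\beta$ is the average of the exponential of this expression. It tends to one if $c$ is small. This proves the bound $c\lambda$, and the argument works for every $K>1$.

*The case of non-integer $K>3$.* Let $q=\lfloor K\rfloor$ and $\eta=c\sqrt s\lambda$. By Proposition 3.1 and Lemma A.4, there is a $q$-term sequence $f$ on $\mathbb Z_p$ with
$$\|d\|_1\le\eta,\qquad\|f-e_0\|_1\asymp\eta^{1/\nu},\qquad d=a_f-e_0.$$
Put $f'=f-\frac12f*d$ and $b=f'*\beta$. The capped-$\ell_1$ sparsity of $b$ is at most $qs+C\eta\sqrt s/\lambda$, which is at most $Ks$ for small $c$. Moreover
$$a_{f'}=e_0-\tfrac34d*d+\tfrac14d*d*d.$$
Hence $\|a_b-a_\beta\|_2\le C\eta^2=o(\tau)$.

The sequence $f'$ has a bounded number of terms, and $\nu\ge2$. Looking at private points gives $\|b-\beta\|_\infty\asymp s^{-1/2}\eta^{1/\nu}$. Now apply (5.8).

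For exact sparsity, take $\eta=c\tau$ and $b=f*\beta$.

**(iii)** For a nonnegative signal, the candidate in Step 3 is nonnegative. In Step 1, use the last sentence of Theorem 3.4. For the lower bound, the alternatives $b^j$ are nonnegative. ∎

### Proof of Theorem 3.2

**(i)** Work on the event (5.5), and suppose the procedure does not abstain. Formula (2.4) commutes with the trivial symmetries, so we may take $v=\tilde\beta$ to be aligned with $\beta$. Let $S$ be its support and $\Delta=\beta-v$.

Here $\nu=1$, so (5.7) gives $\|\Delta\|_\infty\le C\lambda$. Each entry of $\beta$ on $S$ then exceeds $\lambda$ in modulus. Since $\beta\in\Theta(s+m)$,
$$\sum_{j\notin S}|\Delta_j|\le Cm\lambda,\qquad\|\Delta\|_1\le Cs\lambda,\qquad\|\Delta\|_2^2\le Cs\lambda^2.$$
Because $\|\beta\|_2^2-\|v\|_2^2=O(\lambda)$, we also have $\langle v,\Delta\rangle=O(\lambda)$.

Substituting $Y-a_v=L_v\Delta+a_\Delta+\xi$ in (2.4) gives
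$$\|v\|_2^2(\hat\beta^*_k-\beta_k)=(v*\xi)_k+\sum_jG_{kj}\Delta_j+(v*a_\Delta)_k,$$
where $G_{kj}=a_v(k-j)1\{j\ne k\}+(v*v)(k+j)$. The last term is $O(s\lambda^2)$ by (5.2).

Every $G_{kj}$ is $O(1/s)$. By (R2), $G_{kj}=3v_kv_j$ for all but $O(s^{1-\delta})$ of the $j\in S$. The middle term is therefore
$$3v_k\langle v,\Delta\rangle+O(\lambda s^{-\delta})+O(\lambda m/s)=o(\tau)+O(\lambda m/s).$$

Replacing $v*\xi/\|v\|_2^2$ by $W$ costs $O(s\lambda^2)=o(\tau)$ in the supremum norm. Finally, by (2.1),
$$\operatorname{Var}W_k=\frac{\tau^2}{2\|\beta\|_2^4}\big(\|\beta\|_2^2+(\beta*\beta)(2k)\big),$$
and $\|\beta*\beta\|_\infty\le C/s+C\|\Delta\|_2=o(1)$.

**(ii)** The alternative $\beta+c\tau e_k$ gives the term $\tau$, by (5.8). For the other term take
$$h=(e_k*\check\beta-e_{-k}*\beta)*\beta.$$
The first factor is odd, so $L_\beta h=0$. By (5.1), $h_k\asymp1$ and $\|h\|_2\le C$. Also $\|h\|_1\le Cs$.

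Put $b=\beta+\theta h$ with $\theta=c\lambda m/s$. Then $b\in\Theta(s+m)$, and
$$\|a_b-a_\beta\|_2\le\theta^2\|h\|_1\|h\|_2\le Cs\lambda^2=o(\tau).$$
Use whichever alternative moves $\beta_k$ further. ∎

### Proof of Theorem 3.3

Let $\mathcal F$ be the Fourier transform in (1.1). Write $\mathcal F\beta=u\,|\mathcal F\beta|$, with $|u|=1$ and $u(-\omega)=\overline{u(\omega)}$. The real vectors $h$ with $\operatorname{Re}(\bar u\,\mathcal Fh)=0$ form a space of dimension $(p-1)/2$, on which $L_\beta$ vanishes. Let $\Pi$ be the orthogonal projection onto this space.

Since $\operatorname{tr}\Pi=(p-1)/2$ and $s\le p/4$, some $k$ outside the support has $\Pi_{kk}\ge1/5$. Put $h=\Pi e_k$. The projection acts on each Fourier coefficient separately, so $\|\mathcal Fh\|_\infty\le1$. Hence $\|a_h\|_2\le1$, $\|h\|_\infty\le1$ and $\|h\|_1\le\sqrt p$.

Take $b=\beta+\theta h$ with $\theta=(K-1)s\lambda/\sqrt p$. Then $b\in\Theta(Ks)$. By (3.2), $\|a_b-a_\beta\|_2\le\theta^2=o(\tau)$ and $\theta=o(s^{-1/2})$. So $b$ has at least $s+1$ entries of modulus at least $\theta/5$. It is therefore at distance at least $\theta/5$ from every image of $\beta$. Conclude as after (5.8). ∎

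### Proof of Theorem 3.4

Let $S$ be the support of $v$, and put $q=\lfloor K\rfloor$ and $\kappa=(q+1-K)/(2q+2)$. Attach the vector $e_t*v$ to the copy $t+S$, and $e_t*\check v$ to $t-S$. Write $v^g$ for the vector attached to a copy $g$. By (5.1), distinct vectors $v^g$ have inner product $O(1/s)$.

*Step 1: truncation.* Call a copy *full* if $b$ vanishes at fewer than $\kappa s$ of its points. By (a), $q+1$ full copies would contain more than $Ks$ nonzero entries of $b$. So at most $q$ copies are full.

Let $x=\sum_g\alpha_gv^g$ have at most $N$ terms, and let $x'$ retain only the full copies. For $s\ge s_0(N)$, each copy in this sum that is not full has at least $\kappa s/2$ private points where $b=0$. For $i=1,2$ this gives
$$\|b-x\|_i^i\ge c\,s^{1-i/2}\sum_{g\text{ not full}}|\alpha_g|^i\ge c\|x-x'\|_i^i.$$
Therefore
$$\|b-x'\|_i\le C\|b-x\|_i,\qquad i=1,2,\tag{5.9}$$
with $C$ independent of $N$.

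*Step 2: a coarse approximation.* Define
$$\rho(b)=s^{-1/2}\min\{\|b-f*v\|_1:f\text{ has at most }q\text{ terms}\}.$$
We show that $\min(\rho(b),\rho(\check b))$ is as small as we wish when $\eta_0$ is small and $s$ is large.

Let $T$ be the support of $b$. Apply Lemma A.2 to $T$ with a small $\epsilon$, obtaining a family $\mathcal U$ of copies. Let $a_v^\circ$ be $a_v$ with the entry at lag zero set to zero. Consider the matrix
$$a_v^\circ(j-j')-\sum_{g\in\mathcal U}v^g_jv^g_{j'},\qquad j,j'\in T.$$
Among pairs with both points outside the copies, at most $\epsilon s^2$ entries are nonzero, each of size at most $C/s$. Among the other pairs, (a), (b) and (c) show that only $o(s^2)$ entries are nonzero, each of size $O(1/s)$ for fixed $\epsilon$. So the Frobenius norm of the matrix is at most $C\sqrt\epsilon+o(1)$.

By (b), $\|a_v^\circ\|_2^2\ge\|v\|_2^4-o(1)$. By (5.1), $\langle a_b,a_v^\circ\rangle\ge\|a_v^\circ\|_2^2-C\eta_0$. Evaluating the quadratic form of the matrix at $b$ gives
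$$\sum_{g\in\mathcal U}\langle b,v^g\rangle^2\ge\|v\|_2^4-C(\eta_0+\sqrt\epsilon)-o(1).$$
Put $x=\sum_{g\in\mathcal U}\langle b,v^g\rangle v^g/\|v\|_2^2$. Near orthogonality and the bound on $\|b\|_2$ yield
$$\|b-x\|_2^2\le C(\eta_0+\sqrt\epsilon)+o(1).$$

Truncate $x$ to $x'=f_1*v+f_2*\check v$, which has at most $q$ terms in all. The vector $b-x'$ has at most $2Ks$ nonzero entries. By (5.9), $\|b-x'\|_1/\sqrt s$ is arbitrarily small, and hence so is $\|a_{x'}-a_v\|_1/s$.

Now $a_{x'}-a_v=L_v(\frac12d*v+d'*\check v)$, where
$$d=a_{f_1}+a_{f_2}-e_0,\qquad d'=\check f_1*f_2.$$
Lemma A.3 and (5.4) give an odd $f'$ for which $\|\frac12d-f'\|_1+\|d'\|_1$ is arbitrarily small. Since $d$ is even, both $d$ and $d'$ are small in $\ell_1$.

Thus $a_{f_1+f_2}$ and $a_{f_1-f_2}$ are close to $e_0$. By Proposition 3.1 and Lemma A.4, $f_1\pm f_2$ is close to a vector $m_\pm$ of the form $e_t$ or $-e_t$. Then $4d'$ is close to $\check m_-*m_+-\check m_+*m_-$. As $p$ is odd, this vector has $\ell_1$ norm $2$ unless $m_+=\pm m_-$. So $m_+=\pm m_-$, and one of $f_1,f_2$ is small. This proves the claim. Replace $b$ by $\check b$ if necessary.

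*Step 3: a linear bound.* The constants in this step do not depend on $\epsilon$ or $\eta_0$. Let $f$ attain $\rho=\rho(b)\le1$, and put
$$r=b-f*v,\qquad d=a_f-e_0,\qquad h=\tfrac12d*v+\check f*r.$$
By (5.4), $\|f\|_1\le C$. The vector $h$ has $O(s)$ nonzero entries, and (5.3) gives $\|L_vh\|_1\le s(\eta+\rho^2)$. Lemma A.3 provides an odd $f'$, with a bounded number of terms, such that
$$\|h-f'*v\|_1\le C\sqrt s(\eta+\rho^2).\tag{5.10}$$
Using (5.4) and the evenness of $d$ as before, we obtain $\|d\|_1\le C(\eta+\rho)$.

Convolve (5.10) with $f$, and use $f*\check f*r=r+d*r$. This gives
$$\big\|r-f*(f'-\tfrac12d)*v\big\|_1\le C\sqrt s(\eta+\rho^2).$$
So $b$ is within this distance of a combination of boundedly many shifts of $v$. By (5.9), it is within a constant multiple of this distance of a combination of at most $q$ shifts. The definition of $\rho$ now gives
$$\rho\le C(\eta+\rho^2).$$
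By Step 2 we may assume $\rho\le1/(2C)$. Hence $\rho\le2C\eta$ and $\|d\|_1\le C\eta$. Proposition 3.1 and Lemma A.4 show that $f$ is within $C\eta^{1/\nu}$ of some $\pm e_{t_0}$. A shift and a sign change complete the proof in the general case.

Suppose now that $b,v\ge0$. For each $t$ in the support of $f$, we have $0\le f_tv_l+r_{t+l}$ at the private points $t+l$. Summing over them gives $f_t\ge-C\eta$. So $f_{t_0}$ is close to $1$, and for $t\ne t_0$,
$$C\eta\ge a_f(t-t_0)\ge f_{t_0}f_t-C\eta.$$
Thus $|f_t|\le C\eta$ for $t\ne t_0$, and the lag zero gives $|f_{t_0}-1|\le C\eta$. ∎

## Appendix

**Lemma A.1.** *There is $M=M(\delta)$ such that, under (3.1), a uniformly random set of size $s$ is regular with probability $1-o(1)$.*

*Proof.* Put $\pi=s/p$ and $J=\lceil1/\delta\rceil$. A given set $E$ lies in $S$ with probability at most $\pi^{|E|}$. Hence, if a family of sets has weight $\sum_E\pi^{|E|}\le\mu$, then $S$ contains $i$ pairwise disjoint members with probability at most $\mu^i/i!$. This is the disjointness argument of [7]. Every member contained in $S$ meets any maximal disjoint collection of such members.

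*(R1).* The two-element representations of a given $t$ have weight at most $p\pi^2\le p^{-2\delta}$. With high probability, no $t$ has $J$ disjoint representations of either kind. Each element occurs in at most two representations of each kind. So (R1) holds with the constant $4J+1$.

*(R2).* Apart from the single case $3k=t$, the representations have weight $O(s^3/p+s^2/p)=O(s^{1-4\delta})$. With high probability, no $t$ has $s^{1-2\delta}$ disjoint representations. By (R1), each element of $S$ occurs in boundedly many. So there are $O(s^{1-2\delta})$ in all.

*(R3).* Fix a sign and distinct $u_1,\dots,u_J$. A *configuration* is a point $x\notin\{u_1,\dots,u_J\}$ together with representations $x=u_i+k_i\pm l_i$ whose sets $\{k_i,l_i\}$ are pairwise disjoint. The configurations have weight at most $p(p\pi^2+\pi)^J\le2^J/p$.

By a union bound, with high probability no choice of sign and of the $u_i$ has $J+1$ disjoint configurations in $S$. All configurations in $S$ for a given choice then meet a fixed set of at most $2J^2$ elements. Fixing one element of a representation confines $x$ to a copy of $S$. So their points $x$ lie in boundedly many copies.

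Now take $3J$ distinct points $u_i$, and a point $x$ different from all of them with representations $x=u_i+k_i\pm l_i$ in $S$. Suppose two representations contain the same element with the same sign. Their other elements then represent $u_i-u_{i'}\ne0$ as a difference. By (R1), this confines $x$ to boundedly many copies.

Otherwise each set $\{k_i,l_i\}$ meets at most two others. Then $J$ of them are disjoint and form a configuration. This proves (R3) for large $M$. ∎

**Lemma A.2.** *For all $B,\epsilon>0$ there is $N$ such that the following holds for large $s$. If $S$ is regular and $|T|\le Bs$, there are at most $N$ copies whose union $U$ has this property: at most $\epsilon s^2$ ordered pairs $j,j'\in T\setminus U$ satisfy $j-j'\in S-S$ or $j+j'\in S+S$.*

*Proof.* We use the averaging argument of [13]. Suppose that $T'\subset T$ contains more than $\epsilon s^2/2$ pairs of one of the two kinds. Then at least $\epsilon s/(4B)$ points of $T'$ have at least $\epsilon s/(4B)$ neighbors of that kind.

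Averaging over $M$-subsets of $T'$, we find $M$ points with at least $c's$ common neighbors in $T'$, where $c'=c'(B,\epsilon,M)>0$. By (R3), one copy contains at least $c's/M$ points of $T'$. Remove this copy and repeat. Starting from $T'=T$, the process stops after at most $BM/c'$ rounds. ∎

**Lemma A.3.** *For every $B$ there is $N$ such that the following holds for large $s$. If $v$ is admissible and $h$ has at most $Bs$ nonzero entries, then some odd $f$ with at most $N$ nonzero entries satisfies*
$$\|h-f*v\|_1\le Cs^{-1/2}\|L_vh\|_1.$$

*Proof.* Let $S$ and $T$ be the supports of $v$ and $h$. Apply Lemma A.2, with $\epsilon$ to be chosen in terms of $A$ and $M$ only. Whenever $t+S$ is in the resulting family, add $-t+S$. Let $U$ be the union of the enlarged family.

Among odd $f$ supported on $\{t:t+S\text{ is in the family}\}$, choose one that minimizes $\|h-f*v\|_1$. Replace $h$ by $h-f*v$, which leaves $L_vh$ unchanged. It suffices to show that now $\|L_vh\|_1\ge c\sqrt s\|h\|_1$.

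A *cell* is a pair $(j,k)\in(T\cup U)\times S$. It has row $j$, label $\{j-k,k-j\}$ and value $h_jv_k$. Then
$$\tfrac12\|L_vh\|_1=\sum_{\text{labels}}\Big|\sum_{\text{cells with that label}}\text{value}\Big|.$$
For the copies in the family, pair cells by the rules
$$(t+l,k)\leftrightarrow(-t+k,l)\ \text{ for }t+S,\qquad(t-l,k)\leftrightarrow(t-k,l)\ \text{ for }t-S,\tag{A.1}$$
provided both rows are private. Paired cells have the same label. A *group* is such a pair or an unpaired cell. Let $\Sigma$ be the sum over groups of the modulus of the total value.

*Step 1: $\Sigma\ge\|v\|_1\|h\|_1/3$.* A row $j$ that is not private contributes $\|v\|_1|h_j|$ to $\Sigma$.

For two copies $t+S$ and $-t+S$ with $t\ne0$, put $x_l=h_{t+l}$ and $y_l=h_{-t+l}$ for $l\in S$, with the entries at non-private points set to zero. Their groups contribute $\|E\|_1$, the entrywise norm of $E=xv^{\mathsf T}+vy^{\mathsf T}$.

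Let $\psi=\operatorname{sign}(v)/\|v\|_1$ and $\theta=\langle x,\psi\rangle$. Then
$$E^{\mathsf T}\psi=y+\theta v,\qquad E\psi-(\psi^{\mathsf T}E\psi)v=x-\theta v.$$
It follows that
$$\|x-\theta v\|_1+\|y+\theta v\|_1\le3\|E\|_1/\|v\|_1.$$

For the copy $S$, or a copy $t-S$, the same matrix arises with $y=x$, and the groups contribute $\|E\|_1/2$. In this case $2\theta=\psi^{\mathsf T}E\psi$, so $\|x\|_1\le\frac32\|E\|_1/\|v\|_1$.

The numbers $\theta$ for the pairs $\pm t$ define an odd $f'$ with $\|h-f'*v\|_1\le3\Sigma/\|v\|_1$. By minimality, the left side is at least $\|h\|_1$.

*Step 2: few cells are in conflict.* Two cells *conflict* if they have the same label and lie in different groups. By (R1), two given rows, equal or not, contain at most $2M$ ordered conflicting pairs. So conflicts between rows outside $U$ involve at most $2M\epsilon s^2$ cells.

Now fix a row $j$ and a copy in the family. Suppose $(j,k)$ and $(j',k')$ have the same label, with $j'$ in that copy. Then one of the following holds:
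$$\begin{aligned}j'=t+l:&\quad j-t=k+l-k'\quad\text{or}\quad j+t=k+k'-l,\\ j'=t-l:&\quad t-j=l+k'-k\quad\text{or}\quad j+t=k+l+k'.\end{aligned}$$
By (R2), there are at most $2s^{1-\delta}$ solutions in which no two terms cancel. A cancellation means that the two cells coincide, or that both have the form $(\pm t+l,l)$, or that they are related as in (A.1). In the last case they are paired unless one of the two rows is among the $O(1)$ non-private points of $U$. So cancellations put only $O(s)$ cells in conflict.

Summing over rows and copies, at most $3M\epsilon s^2$ cells are in conflict when $s$ is large.

*Step 3: conclusion.* We use the ordering argument for expanders from [3]. Order the rows by decreasing $|h_j|$. For each label, select the group of a cell in the earliest row carrying that label. Call all other cells with that label *late*. Then
$$\tfrac12\|L_vh\|_1\ge\Sigma-2\sum_{\text{late cells}}|\text{value}|.$$

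A late cell in the first $i$ rows conflicts with another cell in those rows. So the first $i$ rows contain at most
$$\min(2Mi^2,\,3M\epsilon s^2)\le\sqrt{6\epsilon}\,Msi$$
late cells. By summation by parts, the moduli of all late values add up to at most $2AM\sqrt{6\epsilon s}\,\|h\|_1$. Since $\Sigma\ge\sqrt s\|h\|_1/(6A)$, a small $\epsilon$ completes the proof. ∎

**Proof of Proposition 3.1.** The two norms in the definition of $\phi_q$ depend on the support of $f$ only through the coincidences among its differences. There are finitely many such patterns, so $\phi_q$ is a semialgebraic function. It is finite and positive. A positive semialgebraic function is asymptotic to $C\eta^\vartheta$ as $\eta\downarrow0$, for some rational $\vartheta$ [10, Appendix A.2]. It remains to bound $\vartheta=1/\nu_q$.

Suppose $\|a_f-e_0\|_1\le\eta\le1/2$. Let $x_0\ge\dots\ge x_{q-1}$ be the moduli of the entries of $f$, and put $x_q=0$. Then $x_0\asymp1$.

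Among the $j+1$ largest entries, the leftmost and the rightmost determine a lag to which no other pair of these entries contributes. Therefore
$$x_jx_{j-1}\le\eta+Cx_{j+1},\qquad1\le j<q.$$
With $z_j=x_j+\eta$, this gives $z_{j+1}\ge cz_jz_{j-1}$. By induction, $\eta=z_q\ge cz_1^{F_q}$. Also $|x_0-1|\le\eta+qx_1^2$. Hence $\phi_q(\eta)\le C\eta^{1/F_q}$.

Multiples of $e_0$ show that $\nu_q\ge1$. For $q\ge2$, the Laurent polynomial
$$(1-\epsilon z^{-1})\sum_{j=0}^{q-2}(\epsilon z)^j$$
has $q$ terms and lies at distance of order $\epsilon$ from the signed monomials. Its modulus on the unit circle is $|1-(\epsilon z)^{q-1}|$. So $\nu_q\ge q-1$.

Finally, place the values
$$\epsilon^2,\quad\epsilon-\epsilon^3+\epsilon^5,\quad1,\quad-\epsilon,\quad\epsilon^3-\epsilon^5,\quad-\epsilon^4$$
at the positions $-2,-1,0,1,3,4$. The autocorrelation is $O(\epsilon^6)$ at every nonzero lag. Normalizing to unit Euclidean norm gives $\nu_6\ge6$. ∎

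**Lemma A.4.** *For fixed $q$ and all large primes $p$, the function $\phi_q$ is unchanged when $\mathbb Z$ is replaced by $\mathbb Z_p$.*

*Proof.* Each of the finitely many patterns in $\mathbb Z$ occurs in $\mathbb Z_p$ for large $p$. Conversely, let $p>5^q$. By Dirichlet's approximation theorem, any $q$ residues can be moved into $[-p/5,p/5]$ by multiplication with a nonzero residue. There, two differences agree modulo $p$ only if they agree in $\mathbb Z$. ∎
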